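# A memoryless separation principle for constrained linear systems with partial state measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a controllable and observable discrete-time linear plant, we ask when the whole state can be made a function of the current output alone. The only means allowed is an arbitrarily small memoryless perturbation of the commanded input, with zero input at zero output. This is possible, for all initial states and commands and after a number of steps depending only on the order, if and only if $CB\neq0$ and the transfer matrix does not vanish at $z=0$. One scalar output suffices. Under these conditions, a time-invariant law $u=g(y)$ stabilizes the plant under convex input and state constraints, provided a transient of fixed length stays in a slightly reduced copy of the state-feedback domain. The laws are in general discontinuous and their existence is proved non-constructively. For compact state constraints they tolerate sufficiently small norm-bounded uncertainty.

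## 1 Introduction

Controllers for constrained systems are usually designed as functions of the state, and an observer is added when only an output is measured; see, e.g., [2]. Franzè, Mattei, Ollio and Scordamaglia [1] propose to dispense with the observer. Their Constrained Output Feedback Stabilization (COFS) problem asks for a memoryless law $u=g(y)$ that stabilizes the plant and respects its constraints. Building on [3], they give sufficient matrix inequalities, whose starting point is a stabilizing linear static gain. This leaves open how much is lost when the controller has no memory.

For linear laws the loss is severe [4], and deciding whether a stabilizing gain exists is NP-hard [5, 6]. Known remedies give the controller an additional resource. Periodic gains [7] use a clock. So do the time-varying gains of Artstein and Weiss [8], which nullify single-loop plants whose transfer function does not vanish at the origin. Delayed feedback [9] stores past outputs. Global output stabilization with bounded inputs is obtained in [10] through a dynamic observer. Nonlinear static laws can outperform linear ones [11], but some compact families of plants admit no common static stabilizer even when the state is measured [12].

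In this paper it is shown that the plant itself can serve as the memory. The plant is assumed controllable and observable.

- **Exact reconstruction (Theorem 1).** There are an arbitrarily small memoryless input perturbation and a map $\xi$ with $x(t)=\xi(y(t))$ for all $t\ge N$ if and only if $CB\ne0$ and the transfer matrix does not vanish at $z=0$. Here $N$ depends only on the order $n$, and $N=n$ for generic plants.
- **Constraints and uncertainty (Theorems 2 and 3).** Under the same conditions, a memoryless law enforces convex constraints and convergence, provided the first $N+n$ steps stay in a slightly reduced copy of the state-feedback domain. With compact state constraints, this persists under small norm-bounded uncertainty.
- **Domains of attraction (Corollaries 1 and 2).** If moreover no pole lies outside the unit circle, the nominal plant is globally stabilized with arbitrarily small input amplitude and rate. For *every* controllable and observable continuous-time plant, memoryless feedback with fast enough sampling recovers any compact subset of the interior of the constrained state-feedback domain.

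These are existence results, and the admissible uncertainty is positive but not quantified. Uncertainty of a prescribed size, as in [1], is not covered.

Transmitting information through the control goes back to Witsenhausen [13], and its low-order digits are used for this purpose in [14]. There the receiver sees the control itself. Here it sees only a sum of past controls and an unknown state, and it does not know the time. The rounding step that overcomes this is adapted from constructions of thin sumsets and Kakeya-type sets [15–17]. The use of Baire's theorem to produce independent numbers follows [18, 19].

## Notation and preliminary results

The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\mathbb B$ is the closed unit ball.

A *Cantor set* is a copy of $\{0,1\}^{\mathbb N}$. Every nonempty compact subset of $\mathbb R^\ell$ is a continuous image of a Cantor set, and the lexicographically least preimage is a Borel right inverse. A countable disjoint union of Cantor sets has countably many compact open subsets, and they separate its points.

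Consider a controllable and observable system $x(t+1)=Ax(t)+Bu(t)$, $y(t)=Cx(t)$ of order $n\ge1$. The following standard facts will be used.

**(P1)** The state $x(0)$ is a linear function of $y(t),u(t)$, $0\le t<n$.

**(P2)** Write $\det(zI-A)=\sum_{j\le n}a_jz^j$ and $C\,\mathrm{adj}(zI-A)B=\sum_{j<n}R_jz^j$. Every trajectory satisfies $\sum_{j\le n}a_jy(j)=\sum_{j<n}R_ju(j)$.

**(P3)** Call $\zeta\in\mathbb C$ a *blocking zero* if $(\zeta I-A)Y=B$ and $CY=0$ for some matrix $Y$. In that case $\zeta I-A$ is invertible, since a left null vector would annihilate $B$. Thus the blocking zeros are the points where $C(zI-A)^{-1}B$ is finite and zero.

**(P4)** If all eigenvalues of $A$ lie in the closed unit disc, then for every $r>0$ every state can be steered to zero in finite time with inputs in $r\mathbb B$ [20].

## 2 Problem Formulation

Consider the plant

$$
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t)+B_pp(t), & y(t)&=Cx(t),\\
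p(t)&=\Delta(t)\big(C_qx(t)+D_qu(t)\big), & \|\Delta(t)\|&\le\gamma,
\end{aligned}\tag{1}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^\ell$. Throughout, $(A,B,C)$ is controllable and observable. The *nominal* plant has $\gamma=0$. The constraints are

$$x(t)\in\Omega_x,\qquad u(t)\in\Omega_u,\tag{2}$$

where $\Omega_x$ is closed and convex, $\Omega_u$ is compact and convex, and both contain the origin in their interior.

Let $\mathcal K_k$ be the set of states of the nominal plant that can be steered to zero in $k$ steps subject to (2). These sets are closed, convex and nested. Their union $\mathcal C$ is a neighbourhood of the origin. It is the *state-feedback domain*: from a state outside $\mathcal C$, no controller can satisfy (2) and obtain convergence.

**COFS problem.** *Find a map $g$ such that $u(t)=g(y(t))$ makes the origin asymptotically stable, and yields (2) and convergence from as large a part of $\mathcal C$ as possible.*

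It will be approached through a reconstruction problem. A *tolerance* is a continuous function $\varepsilon:\mathbb R^\ell\setminus\{0\}\to(0,\infty)$.

**Memoryless Observer (MO) problem.** *Given a tolerance $\varepsilon$, find an integer $N$ and maps $\psi:\mathbb R^\ell\times\mathbb R^m\to\mathbb R^m$ and $\xi:\mathbb R^\ell\to\mathbb R^n$ with*

$$\psi(0,v)=0,\qquad |\psi(y,v)-v|\le\varepsilon(y)\quad(y\ne0),$$

*such that, for every initial state and every command sequence $v(\cdot)$, the nominal plant driven by $u(t)=\psi(y(t),v(t))$ satisfies*

$$x(t)=\xi(y(t))\qquad\text{for all }t\ge N.\tag{3}$$

The relevant condition is

$$CB\neq0\quad\text{and}\quad 0\text{ is not a blocking zero.}\tag{H}$$

**Remark 1 -** The formulation in [1] also contains a rate bound $|u(t+1)-u(t)|\le\delta$. Here it is enforced only by taking $\Omega_u$ of diameter at most $\delta$. This costs no domain of attraction in Corollary 1, but it can be conservative in general. $\square$

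## 3 Off-line design of the memoryless observer

### 3.1 Independent codes

A *code* is a triple $(Z,\mathsf y,\mathsf u)$, where $Z$ is a countable disjoint union of Cantor sets and $\mathsf y:Z\to\mathbb R^\ell\setminus\{0\}$ and $\mathsf u:Z\to\mathbb R^m$ are continuous. A point of $Z$ will record a command and the digits of an output.

Let $\mathbb F$ be a countable subfield of $\mathbb R$. An $\mathbb F$-linear map $\varphi:\mathbb R\to\mathbb F^{1\times m}$ is applied to vectors entry by entry, so it sends $\mathbb R^k$ to $k\times m$ matrices. The code is *independent over $\mathbb F$* if, for every finite nonempty $\Gamma\subset Z$, there are $z\in\Gamma$ and such a map $\varphi$ with

$$
\varphi(\mathsf u(z))=I_m,\qquad \varphi(\mathsf u(z'))=0\ \ (z'\in\Gamma\setminus\{z\}),\qquad \varphi(\mathsf y(z'))=0\ \ (z'\in\Gamma).\tag{4}
$$

**Lemma 1.** *Let $Z$, $\mathsf y$ and $\mathbb F$ be as above, and let $\mathsf v:Z\to\mathbb R^m$ and $\epsilon:Z\to(0,\infty)$ be continuous. There is a continuous $\mathsf u$ with $|\mathsf u-\mathsf v|\le\epsilon$ such that $(Z,\mathsf y,\mathsf u)$ is independent over $\mathbb F$.*

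*Proof -* The continuous maps $\mathsf u$ with $|\mathsf u-\mathsf v|\le\epsilon$ form a complete metric space $\mathcal S$ under the distance $\sup_Z|\mathsf u-\mathsf u'|/\epsilon$. Fix $k\ge1$, disjoint nonempty compact open sets $O_1,\dots,O_k\subset Z$, and vectors $\alpha_i\in\mathbb F^\ell$ and $\beta_i\in\mathbb F^m\setminus\{0\}$. Consider the condition

$$
\sum_{i=1}^k\big(\alpha_i^T\mathsf y(z_i)+\beta_i^T\mathsf u(z_i)\big)\ne0\qquad\text{for all }z_1\in O_1,\dots,z_k\in O_k.\tag{5}
$$

By compactness, it defines an open subset of $\mathcal S$.

This subset is also dense. It suffices to approximate maps satisfying $|\mathsf u-\mathsf v|\le(1-\tau)\epsilon$ for some $\tau>0$. Put $f_i=\alpha_i^T\mathsf y+\beta_i^T\mathsf u$ on $O_i$ and let $\delta>0$. Partition $O_i$ into finitely many compact open sets on which $f_i$ oscillates by less than $\delta/2$. This gives locally constant functions $f_i'$ with $|f_i'-f_i|\le\delta$, taking values in $\delta\mathbb Z+\delta/2$ for $i=1$ and in $\delta\mathbb Z$ for $i>1$.

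On each $O_i$, add $(f_i'-f_i)\beta_i/|\beta_i|^2$ to $\mathsf u$. The sum in (5) now lies in $\delta\mathbb Z+\delta/2$ and cannot vanish. For small $\delta$, the new map belongs to $\mathcal S$ and is arbitrarily close to the old one.

There are countably many conditions (5). By Baire's theorem, some $\mathsf u\in\mathcal S$ satisfies all of them.

Now fix $\Gamma$. Consider the $\mathbb F$-vector space of all relations

$$\sum_{z\in\Gamma}\big(\alpha_z^T\mathsf y(z)+\beta_z^T\mathsf u(z)\big)=0$$

with coefficients in $\mathbb F$. By (5), every relation has $\beta_z=0$ for some $z$. A vector space over an infinite field is not a finite union of proper subspaces. Hence one point $z\in\Gamma$ has $\beta_z=0$ in every relation. The $m$ entries of $\mathsf u(z)$ are therefore linearly independent over $\mathbb F$ modulo the span of the entries of all the other vectors in (4). This gives $\varphi$. $\square$

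### 3.2 Comparison of trajectories

From now on, $\mathbb F$ is the field generated by the entries of $A,B,C$. Fix a code that is independent over $\mathbb F$, and add a null label $*$ with $\mathsf y(*)=0$ and $\mathsf u(*)=0$.

A *coded trajectory of length $T$* is a nominal trajectory $x(0),\dots,x(T)$ together with labels $z(t)\in Z\cup\{*\}$ such that

$$y(t)=\mathsf y(z(t)),\qquad u(t)=\mathsf u(z(t)),\qquad 0\le t<T.$$

A sequence $e(0),\dots,e(T-1)$ in $\{-1,0,1\}$ is a *blocked pattern* if there are $n\times m$ matrices $W(t)$ with

$$W(t+1)=AW(t)+e(t)B\quad(0\le t<T),\qquad CW(t)=0\quad(0\le t\le T).\tag{6}$$

**Lemma 2.** *Let two coded trajectories of length $T$ satisfy $y(T)=y'(T)$. For $z\in Z$, put*

$$e_z(t)=\mathbf 1[z(t)=z]-\mathbf 1[z'(t)=z],\qquad 0\le t<T.$$

*Then either all their labels agree, or some $e_z$ is a nonzero blocked pattern.*

*Proof -* Let $\Gamma$ be the finite set of points with $e_z\not\equiv0$. If it is empty, the labels agree. Otherwise choose $z$ and $\varphi$ as in (4).

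For $t<T$, the trajectory $x-x'$ has output $\sum_{w\in\Gamma}e_w(t)\mathsf y(w)$ and input $\sum_{w\in\Gamma}e_w(t)\mathsf u(w)$. Its output at time $T$ is zero. Since $\varphi$ commutes with multiplication by $A$, $B$ and $C$, the matrices $W(t)=\varphi(x(t)-x'(t))$ satisfy (6) with $e=e_z$. $\square$

**Lemma 3.** *Assume (H). There is $N\ge n$, depending only on $n$, such that two coded trajectories of length $N$ with the same final output have the same labels and the same states. One can take $N=n$ if*

$$\sum_{j<n}e(j)R_j\ne0\qquad\text{for every nonzero }e\in\{-1,0,1\}^n.\tag{7}$$

*Proof -* Applying (P2) to the columns of (6) shows that a blocked pattern of length $n$ satisfies $\sum_je(j)R_j=0$. Under (7) it is zero. Lemma 2 then gives equal labels, and (P1) gives equal states.

Without (7), nonzero blocked patterns of every length may exist. The Appendix shows that long ones cannot arise in Lemma 2, and proves the assertion with $N=4\,(3^n)!$. $\square$

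Condition (7) excludes finitely many proper algebraic subsets of the space of plants, so it holds generically.

### 3.3 Exact reconstruction

**Theorem 1.** *The following statements are equivalent.*

1. *Condition (H) holds.*
2. *For every tolerance, the MO problem has a Borel solution, with $N$ depending only on $n$.*
3. *For some tolerance, the MO problem has a solution, not necessarily measurable.*

*In statement 2 one can require $|C\xi(y)|\le|y|$, and one can take $N=n$ under (7).*

*Proof -* $(1\Rightarrow2)$. Cover $\mathbb R^\ell\setminus\{0\}$ by countably many compact cubes $Q$ that avoid the origin. Let $Z$ contain one Cantor set for each pair $(Q,\bar v)$ with $\bar v\in\mathbb Q^m$. On that Cantor set, let $\mathsf y$ map onto $Q$ and put $\mathsf v=\bar v$. Apply Lemma 1 with $\epsilon=\frac12\,\varepsilon\circ\mathsf y$.

Given $y\ne0$ and $v$, choose the first cube containing $y$ and the first $\bar v$ within $\varepsilon(y)/2$ of $v$. Let $z$ be the least preimage of $y$ in the corresponding Cantor set, and put $\psi(y,v)=\mathsf u(z)$. Together with $\psi(0,v)=0$, this defines a Borel map within the tolerance. Every trajectory it generates is coded.

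Let $\mathcal G$ be the set of pairs $(y(N),x(N))$ over all coded trajectories of length $N$. By Lemma 3, $\mathcal G$ is the graph of a function $\xi$. The coded trajectories form a closed subset of $\mathbb R^n\times(Z\sqcup\{*\})^N$, so $\mathcal G$ is $\sigma$-compact. Preimages of closed sets under $\xi$ are therefore $\sigma$-compact.

Extending $\xi$ by zero gives a Borel map with $|C\xi(y)|\le|y|$. Property (3) follows by considering the window $[t-N,t]$.

$(2\Rightarrow3)$ is immediate.

$(3\Rightarrow1)$. Suppose that $0$ is a blocking zero. Then $A$ is invertible, and $Y=A^{-1}B\ne0$ satisfies $CY=0$. With zero commands, the transition map is

$$x\mapsto A\big(x+Y\psi(Cx,0)\big).$$

It is a bijection, because the map in parentheses has inverse $x\mapsto x-Y\psi(Cx,0)$. Thus $x(N)$ is arbitrary, and (3) forces $C$ to be injective. This contradicts $CY=0$.

Suppose instead that $CB=0$. The zero trajectory gives $\xi(0)=0$. Commands can keep a nonzero state nonzero forever. Indeed, when $y\ne0$ a large command does so, and when $y=0$ observability gives $Ax\neq0$. Along such a trajectory, $y(N)\ne0$. Two commands at time $N$ with $|B(v-v')|$ large then produce different states $x(N+1)$ with the same output. This contradicts (3). $\square$

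**Remark 2 -** Theorem 1 is a separation principle, because $\psi$ and $\xi$ do not depend on the controller. For any state feedback $\kappa$, the memoryless law $g(y)=\psi(y,\kappa(\xi(y)))$ gives $|u(t)-\kappa(x(t))|\le\varepsilon(y(t))$ whenever $t\ge N$ and $x(t)\ne0$. $\square$

### 3.4 Reconstruction under norm-bounded uncertainty

Exact reconstruction uses all the digits of the output. For a prescribed relative accuracy, finite resolution is enough.

**Theorem 2.** *Assume (H), and let $L>0$ and $0<\varepsilon\le1/2$. There are $\gamma>0$, a Borel map $\xi$, and a Borel map $\psi(y,v)$ defined for $|v|\le L|y|$, with the following properties.*

1. *$|\psi(y,v)-v|\le\varepsilon|y|$ and $|C\xi(y)|\le2|y|$.*
2. *Both maps take finitely many values when $y$ ranges over a compact set avoiding the origin.*
3. *If the uncertain plant (1) is driven by $u=\psi(y,v)$, with $|v|\le L|y|$, at times $t-N,\dots,t-1$, then*

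$$|x(t)-\xi(y(t))|\le\varepsilon|x(t)|.\tag{8}$$

*Proof -* First we construct a code that is invariant under a dilation. Choose $\Lambda\in(1,2)$ transcendental over $\mathbb F$, and a finite $\varepsilon/4$-net $V$ of $2L\mathbb B$. Let $Z_1$ contain one Cantor set for each $\bar v\in V$, with $\mathsf v=\bar v$ and with $\mathsf y$ mapping onto $\{1\le|y|\le\Lambda\}$. Apply Lemma 1 over the field $\mathbb F(\Lambda)$ with $\epsilon=\varepsilon/4$. On $Z=Z_1\times\mathbb Z$, define

$$\mathsf y(z,j)=\Lambda^j\mathsf y(z),\qquad \mathsf u(z,j)=\Lambda^j\mathsf u(z).$$

This code is independent over $\mathbb F$. Given $\Gamma\subset Z$, apply (4) to its projection on $Z_1$, obtaining $z$ and $\varphi$. Choose $j$ with $(z,j)\in\Gamma$. Then compose $\varphi$ with an $\mathbb F$-linear map $\mathbb F(\Lambda)\to\mathbb F$ that sends $\Lambda^j$ to $1$ and every other integer power of $\Lambda$ to $0$.

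Let $\Sigma$ be the set of all pairs $(\mathsf y,\mathsf u)$ of this code, together with $(0,0)$. It is closed and invariant under multiplication by $\Lambda^{\pm1}$. On it, $|u|$ is bounded by a constant times $|y|$. Call $x(0),\dots,x(N)$ an *$\eta$-trajectory* if for each $t<N$ there is $\hat u$ with

$$(Cx(t),\hat u)\in\Sigma,\qquad |x(t+1)-Ax(t)-B\hat u|\le\eta|x(t)|.$$

We claim that, for some $\eta\in(0,1)$, any two $\eta$-trajectories satisfy

$$|Cx(N)-Cx'(N)|\le\eta r\ \Longrightarrow\ |x(N)-x'(N)|\le\varepsilon r/2,\qquad r=\max\{|x(N)|,|x'(N)|\}.\tag{9}$$

Otherwise take counterexamples with $\eta\to0$. Their initial states are not both zero. Rescale each pair by a power of $\Lambda$ so that $\max\{|x(0)|,|x'(0)|\}\in[1,\Lambda]$. A subsequence converges to two coded trajectories with the same final output. They coincide by Lemma 3. Their final state is nonzero, since otherwise Lemma 3 would identify them with the zero trajectory. Thus $r$ has a positive limit while $x(N)-x'(N)\to0$, a contradiction.

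Partition $\mathbb R^\ell\setminus\{0\}$ into a locally finite family of Borel cells such that

$$|y-y'|\le\frac{\eta|y|}{\max\{1,\|C\|\}}$$

for $y,y'$ in the same cell. Let $\{0\}$ be one more cell. On each cell, let $\xi$ equal the final state of one $\eta$-trajectory whose final output lies in that cell, or zero if there is none. Then $|C\xi(y)|\le2|y|$, and (9) implies (8) at the end of every $\eta$-trajectory.

To define $\psi$ for $y\neq0$, write $y=\Lambda^jy_1$ with $1\le|y_1|<\Lambda$. Choose the first $\bar v\in V$ within $\varepsilon/4$ of $\Lambda^{-j}v$, and the least corresponding preimage $z$ of $y_1$. Put $\psi(y,v)=\Lambda^j\tilde{\mathsf u}(z)$. Here $\tilde{\mathsf u}$ is a finite-valued rounding of $\mathsf u$ on $Z_1$, with error at most $\min\{\varepsilon/2,\ \eta/(2\|B\|\|C\|)\}$. Put $\psi(0,0)=0$. Properties 1 and 2 follow.

Finally, choose $\gamma$ so that

$$\gamma\|B_p\|\big(\|C_q\|+(L+1)\|D_q\|\|C\|\big)\le\eta/2.$$

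Every window in property 3 is then an $\eta$-trajectory. $\square$

## 4 Memoryless output control strategy

### 4.1 A state feedback that vanishes with the output

Before time $N$ the estimate may be wrong. To obtain Lyapunov stability, the input must therefore be small whenever the output is small. The next lemma arranges this by keeping the state away from $\ker C$. Its decomposition of the state is the tube construction of [21].

**Lemma 4.** *Let $CB\ne0$ and $\theta\in(0,1)$. There are a Borel map $\kappa$ and constants $K,\nu>0$ such that*

$$|\kappa(x)|\le K|Cx|,\qquad \kappa(x)+\nu\mathbb B\subset\Omega_u\qquad\text{for all }x,$$

*and such that the system*

$$x(t+1)=Ax(t)+B\kappa(x(t))+d(t),\qquad |d(t)|\le\nu\min\{|x(t)|,1\},\tag{10}$$

*is locally exponentially stable, uniformly in $d$. Every solution with $x(t)\in\theta\mathcal C+\nu\mathbb B$ for $0\le t<n$ converges to zero and satisfies $x(t)+\nu\mathbb B\subset\Omega_x$ for all $t$.*

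*Proof -* Choose $F$ with $A_F=A+BF$ nilpotent. The norm $|x|_*=\sum_{j<n}4^j|A_F^jx|$ satisfies $|A_Fx|_*\le|x|_*/4$. Choose $b\in\mathbb R^m$ with $c:=|CBb|>0$ and $|Bb|_*\le1/4$. Put

$$\mathcal E=\{x:|x|_*\le\rho\},\qquad s(x)=\min\{|x|_*,\rho\},$$

where $\rho$ is so small that

$$2\mathcal E\subset(1-\theta)\Omega_x,\qquad F\mathcal E+[-\rho,\rho]\,b\subset\tfrac{1-\theta}{2}\,\Omega_u.$$

Set $\kappa_0(x)=Fx$ on $\mathcal E$, and $\kappa_0=0$ outside $\theta\mathcal C+\mathcal E$. For any other $x$, take the least $k\ge1$ with $x\in\theta\mathcal K_k+\mathcal E$. Choose

$$x=\theta x_1+x_2,\qquad x_1\in\mathcal K_k,\quad x_2\in\mathcal E,\quad u_1\in\Omega_u,\quad Ax_1+Bu_1\in\mathcal K_{k-1},$$

and set $\kappa_0(x)=\theta u_1+Fx_2$. For fixed $k$, the admissible pairs $(x_2,u_1)$ form a nonempty compact set with closed graph in $x$. Taking the lexicographically least pair makes $\kappa_0$ Borel.

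Let $\kappa_1(x)=\kappa_0(x)\pm s(x)b$, taking the first sign for which

$$|C(Ax+B\kappa_1(x))|\ge c\,s(x).\tag{11}$$

One sign works by the triangle inequality. Call $x$ *good* if $|Cx|\ge\mu s(x)$, where $\mu>0$ is chosen below. Put $\kappa=\kappa_1$ at good states and $\kappa=0$ elsewhere.

There are constants $K_0,K_1\ge1$, independent of $\mu$, such that $|\kappa_1(x)|\le K_0s(x)$, and such that the successor $x^+$ in (10) satisfies $s(x^+)\le K_1s(x)$ whenever $|d|_*\le s(x)/4$. By observability, there is $K_2$ such that every solution of $x(t+1)=Ax(t)+d(t)$ satisfies

$$|x(0)|_*\le K_2\max_{t<n}\max\{|Cx(t)|,|d(t)|\}.$$

Choose $\mu\le\min\{c/(2K_1),\,1/(2K_2K_1^n)\}$. Then choose $\nu$ so small that $\nu\mathbb B\subset\mathcal E$ in $\mathbb R^n$, that $\nu\mathbb B\subset\frac{1-\theta}{2}\Omega_u$ in $\mathbb R^m$, and that the bound in (10) implies

$$|d|_*\le s(x)/4,\qquad |Cd|\le c\,s(x)/2,\qquad |d|\le\mu s(x).$$

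The two stated bounds on $\kappa$ hold with $K=K_0/\mu$.

The successor of a good state is good, because (11) gives $|Cx^+|\ge c\,s(x)/2\ge\mu s(x^+)$. Moreover, one of $x(0),\dots,x(n-1)$ is good. Otherwise all their inputs vanish, and

$$|x(0)|_*\le K_2\,\mu K_1^n\,s(x(0))\le|x(0)|_*/2.$$

This forces $x(0)=0$, which is good.

A good state in $(\theta\mathcal K_k+\mathcal E)\setminus\mathcal E$ has its successor in $\theta\mathcal K_{k-1}+\mathcal E$. Indeed, each of $A_Fx_2$, $s(x)Bb$ and $d$ has $|\cdot|_*$-norm at most $\rho/4$. Likewise, a good state in $\mathcal E$ satisfies $|x^+|_*\le\frac34|x|_*$.

These facts prove convergence and local exponential stability. The solutions in question remain in $\theta\mathcal C+\mathcal E$, and $\theta\mathcal C+\mathcal E+\nu\mathbb B\subset\Omega_x$. $\square$

### 4.2 Control scheme

The preceding results combine as follows.

---

**Memoryless output feedback scheme**

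*Off-line phase*

- **A1:** Fix $\theta\in(0,1)$ and obtain $\kappa$ from Lemma 4.
- **A2:** Obtain $(\psi,\xi)$ with a sufficiently small tolerance, from Theorem 1 for the nominal plant or from Theorem 2 for the uncertain plant.

*On-line phase*

- **B1:** Measure $y$ and apply

$$u=g(y):=\psi\big(y,\kappa(\xi(y))\big).\tag{12}$$

---

No quantity is stored from one step to the next.

**Theorem 3.** *Assume (H). Let $\theta\in(0,1)$ and $M=N+n$, with $N$ as in Lemma 3.*

1. *For the nominal plant, there is a Borel map $g:\mathbb R^\ell\to\Omega_u$ such that $u=g(y)$ makes the origin locally exponentially stable. Every closed-loop trajectory with*

$$x(t)\in\theta\mathcal C\qquad(0\le t\le M)\tag{13}$$

*satisfies (2) at all times and converges to zero.*

2. *If $\Omega_x$ is compact, there are $\gamma>0$ and such a map $g$ for which the same conclusions hold for (1), for all $\|\Delta(t)\|\le\gamma$. This map takes finitely many values on each compact set avoiding the origin.*

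*Proof -* For statement 1, use Theorem 1 with $\varepsilon(y)=\varepsilon_0\min\{|y|,1\}$, where

$$\varepsilon_0\le\nu,\qquad \varepsilon_0\|B\|\max\{1,\|C\|\}\le\nu.$$

Then (12) takes values in $\Omega_u$ and satisfies $|g(y)|\le(K+\varepsilon_0)|y|$. The state therefore grows by at most a fixed factor before time $N$. From time $N$ on it solves (10), with $d=B(u-\kappa(x))$. Lemma 4 gives all the conclusions.

For statement 2, let $R=\max_{x\in\Omega_x}|x|$. Apply Theorem 2 with $L=2K$ and $\varepsilon\|C\|R\le\nu$. Use (12) on $C\Omega_x$, and put $g=0$ elsewhere. Again $g$ takes values in $\Omega_u$, and $|g(y)|\le(2K+1)|y|$.

Write $\hat x=\xi(y)$. Suppose that $t\ge N$ and that the state has remained in $\Omega_x$ up to time $t$. Then (8) holds at times $t$ and $t+1$. The residual $d(t)=\hat x(t+1)-A\hat x(t)-B\kappa(\hat x(t))$ equals

$$\big(\hat x(t+1)-x(t+1)\big)+A\big(x(t)-\hat x(t)\big)+B\big(u(t)-\kappa(\hat x(t))\big)+B_pp(t).$$

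Hence

$$|d(t)|\le c_1(\varepsilon+\gamma)|x(t)|,\qquad |x(t+1)|\le c_1R,$$

where $c_1\ge1$ does not depend on $\varepsilon,\gamma\le1$. Also $|x(t)|\le\min\{2|\hat x(t)|,R\}$. For sufficiently small $\varepsilon$ and $\gamma$, the residual therefore satisfies the bound in (10), and $|x-\hat x|\le\nu$ at times $t$ and $t+1$.

Thus $\hat x(N),\dots,\hat x(t+1)$ is a solution of (10), which can be continued with $d=0$. Under (13) and for $t\ge M$, its first $n$ states lie in $\theta\mathcal C+\nu\mathbb B$. Lemma 4 gives

$$x(t+1)\in\hat x(t+1)+\nu\mathbb B\subset\Omega_x.$$

By induction, the constraints always hold. Lemma 4 and (8) then give convergence. Together with the linear bound on $g$ during the first $M$ steps, they also give local exponential stability. $\square$

Condition (13) can be checked without knowing $g$. It is enough that it holds for all input sequences in $\Omega_u$ and all admissible uncertainties.

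### 4.3 Domains of attraction

In the following two situations the transient costs no domain, either exactly or in the limit.

**Corollary 1.** *Assume (H), and suppose that all eigenvalues of $A$ lie in the closed unit disc. For any $\bar u,\delta>0$, there is a Borel law $u=g(y)$ that makes the nominal plant globally asymptotically and locally exponentially stable, with*

$$|u(t)|\le\bar u,\qquad |u(t+1)-u(t)|\le\delta\qquad(t\ge0).$$

*Proof -* Take $\Omega_x=\mathbb R^n$ and $\Om_u=\min\{\bar u,\delta/2\}\,\mathbb B$. By (P4), $\mathcal C=\mathbb R^n$, so (13) always holds. $\square$

**Corollary 2.** *Let $\dot x=A_cx+B_cu$, $y=Cx$ be controllable and observable. Let $\mathcal C_c$ be the set of states that can be steered to zero in finite time by measurable inputs subject to (2), and let $X_0\subset\operatorname{int}\mathcal C_c$ be compact.*

*For every sufficiently small sampling period $h$, there is a Borel map $g_h:\mathbb R^\ell\to\Omega_u$ such that the law*

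$$u(\tau)=g_h(y(kh)),\qquad kh\le\tau<(k+1)h,$$

*makes the origin locally exponentially stable. All trajectories from $X_0$ converge to zero and lie in $\Omega_x$ at the sampling instants.*

*Proof -* For small $h$, the sampled plant $(A_h,B_h,C)$ is controllable and observable. The function $S(h)=\int_0^hCe^{A_c\tau}B_c\,d\tau$ is analytic and not identically zero. Since

$$CB_h=S(h),\qquad CA_h^{-1}B_h=-S(-h),$$

condition (H) holds for all small $h>0$.

The set $\mathcal C_c$ is a convex neighbourhood of zero. Choose a polytope $\Pi\subset\mathcal C_c$ and $\theta<1$ with $X_0\subset\operatorname{int}(\theta^2\Pi)$. We show that $\theta\Pi$ lies in the sampled state-feedback domain $\mathcal C_h$ for small $h$.

For each vertex of $\Pi$, take an admissible trajectory to zero, multiply it by $\theta$, and replace its input by its averages over the sampling intervals. The state changes uniformly by $o(1)$ as $h\to0$. The terminal error can be removed with inputs and states of size $o(1)$. To do so, use $n$ constant pieces whose common length is a multiple of $h$ in a fixed compact interval of periods that preserve controllability. These errors fit within the constraint margins left by the factor $\theta$. Convexity gives $\theta\Pi\subset\mathcal C_h$.

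Finally, $M$ does not depend on $h$, so the state moves by $O(h)$ during the first $M$ steps. Trajectories from $X_0$ therefore remain in $\theta^2\Pi\subset\theta\mathcal C_h$ during those steps, and Theorem 3 applies. $\square$

**Remark 3 -** The law in Corollary 1 cannot in general be continuous. Consider

$$y^+=w+u,\qquad w^+=y+u/2.$$

This plant is controllable and observable, has eigenvalues $\pm1$, and satisfies $CB=1$ and $CA^{-1}B=1/2$. So Corollary 1 applies.

Suppose that a continuous $g$ makes the origin locally asymptotically stable, and let $\Phi$ be the closed-loop map. In the orientation-preserving coordinates $y_0=y$, $y_1=w+g(y)$,

$$\Phi^2(y,w)-(y,w)=\begin{bmatrix}1/2&1\\1&1/2\end{bmatrix}\begin{bmatrix}g(y_0)\\g(y_1)\end{bmatrix}.$$

The origin is an isolated fixed point of $\Phi^2$, so $0$ is an isolated zero of $g$. The matrix has negative determinant. Hence the fixed-point index of $\Phi^2$ is $-(\deg_0g)^2\le0$. This is impossible, because an asymptotically stable fixed point of a continuous map of Euclidean space has index one [22]. $\square$

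## Appendix

This appendix completes the proof of Lemma 3. Assume (H) and put $P=(3^n)!$.

### Long blocked patterns are periodic

Let $(e,W)$ satisfy (6) with $T\ge2P$. By (P1), for $t\le T-n$ the matrix $W(t)$ is determined by $e(t),\dots,e(t+n-1)$. Since $T-n\ge3^n$, two of $W(0),\dots,W(3^n)$ coincide.

The identity $CAW(t)+e(t)CB=0$, with $CB\ne0$, shows that $W(t)$ determines $e(t)$ and $W(t+1)$.

Conversely, $W(t+1)$ determines $W(t)$ and $e(t)$. The difference $(Y,\sigma)$ of two candidates satisfies $AY+\sigma B=0$ and $CY=0$. Since $0$ is not a blocking zero, $\sigma=0$. Observability then gives $Y=0$.

The coincidence therefore propagates in both directions. Hence $e$ is periodic on its whole domain, with a period at most $3^n$, which divides $P$.

### Periodic coded trajectories have only null labels

Consider a coded trajectory whose states and labels are $P$-periodic. For a $P$-periodic sequence $f$ and $\zeta^P=1$, write $\hat f(\zeta)=\sum_{t<P}\zeta^{-t}f(t)$. Let $\mathcal V$ be the space of $P$-periodic sequences whose Fourier coefficients vanish at every $\zeta$ that is not a blocking zero.

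By (P3), the output of any $P$-periodic trajectory has zero Fourier coefficients at the blocking zeros. Consequently, such an output is zero whenever its entries belong to $\mathcal V$.

For $z\in Z$, let $\chi_z(t)=\mathbf 1[z(t)=z]$, and let $\Gamma=\{z:\chi_z\notin\mathcal V\}$. Suppose that $\Gamma\ne\emptyset$, and choose $z$ and $\varphi$ as in (4). The matrix trajectory $W=\varphi(x)$ has output

$$CW(t)=\sum_{w\notin\Gamma}\chi_w(t)\,\varphi(\mathsf y(w)).$$

Its entries belong to $\mathcal V$, so $CW=0$. Its input is $\chi_zI_m$ plus a matrix sequence with entries in $\mathcal V$.

Choose $\zeta$ that is not a blocking zero and has $\hat\chi_z(\zeta)\ne0$. Then

$$(\zeta I-A)\hat W(\zeta)=\hat\chi_z(\zeta)B,\qquad C\hat W(\zeta)=0.$$

This makes $\zeta$ a blocking zero, a contradiction.

Thus $\Gamma$ is empty. The output $y=\sum_z\chi_z\mathsf y(z)$ then has entries in $\mathcal V$, and so it vanishes. Since $\mathsf y$ is nonzero on $Z$, all labels are null.

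### Repeated outputs

Let a coded trajectory of length $T+P$, with $T\ge2P$, satisfy $y(T+P)=y(T)$. We show that all its labels are null.

Apply Lemma 2 to its restrictions to $[P,T+P]$ and $[0,T]$. The patterns are

$$e_z(t)=\chi_z(t+P)-\chi_z(t).$$

A nonzero blocked one would be $P$-periodic, so that $e_z(t)=e_z(t+P)=\pm1$ for some $t<P$. This would give $\chi_z(t+2P)-\chi_z(t)=\pm2$, which is impossible.

The labels are therefore $P$-periodic, and (P1) gives $x(P)=x(0)$. By the preceding subsection, all labels are null.

### Proof of Lemma 3

Let two coded trajectories of length $N=4P$ have the same final output. If their labels differ, Lemma 2 gives a nonzero blocked pattern $e_z$. It is $P$-periodic, so

$$e_z(t)=e_z(t+P)=\pm1$$

for some $t\in[2P,3P)$. One of the two trajectories then has the non-null label $z$ at both times $t$ and $t+P$. In particular, $y(t+P)=y(t)$. The preceding subsection forces its label at time $t$ to be null, a contradiction.

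Hence the labels agree, and (P1) shows that the states agree as well. $\square$
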